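\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mB}{\bm B}
\newcommand{\mI}{\bm I}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\ve}{\bm e}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\supp}{supp}

\title{On Optimal Variable Coefficients in Nesterov's Scheme for Linear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong and Yavneh found the best fixed coefficient for Nesterov acceleration of a stationary linear iteration with real spectrum, given the extreme eigenvalues $b_1$ and $b_N$. We determine the best asymptotic convergence factor over all coefficient sequences based on the same information, and give an explicit sequence that attains it. The factor is strictly smaller than theirs whenever $b_1<b_N$, at the same cost per iteration. As $b_N\to1$, the iteration count falls by a factor tending to $\sqrt3$ if $b_1=0$, and by an unbounded factor if $b_1=-b_N$. For $b_N\ge0$ the range of convergence grows from $b_1>-3$ to exactly $b_1>-8$. The optimum is found for extrapolation from any number of previous iterates, and its lower bound also applies to adaptive rules such as Anderson acceleration. For general regions of complex eigenvalues we identify the optimum by a weighted equilibrium measure and show that real coefficients attain it.
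\end{abstract}

\section{Introduction}
A large sparse linear system $\bm A\vx=\bm f$ is often solved by a stationary iteration $\vx\mapsto\mB\vx+\bm d$, such as a relaxation sweep or a multigrid cycle. One of the cheapest ways to speed up such an iteration is Nesterov's scheme \cite{Nes}, which extrapolates before each step:
\begin{equation}\label{eq:nes}
\vy_k=\vx_k+c_k(\vx_k-\vx_{k-1}),\qquad \vx_{k+1}=\mB\vy_k+\bm d,\qquad \vy_0=\vx_0 .
\end{equation}
Suppose that the eigenvalues of $\mB$ are real and that only the smallest and the largest, $b_1$ and $b_N$, are known. Extending work of De Sterck and He \cite{DH}, Hong and Yavneh \cite[Theorem 1]{HY} found, for $-1<b_1\le b_N<1$, the fixed coefficient $c_k=c^*$ that minimizes the asymptotic convergence factor (ACF). The minimal value $r^*$ equals $1-\sqrt{1-b_N}$ if $b_1\ge-\frac13b_N$ and $\sqrt{1-b_1}-1$ if $b_N\le-\frac13b_1$. Between these regimes the gain deteriorates, and it vanishes at $b_1=-b_N$. They also showed that complex eigenvalues in an explicit disk leave $r^*$ unchanged, and they proposed multi-step acceleration and more general complex spectra for further study.

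Related exact results mostly keep the coefficients fixed. Akian et al.\ \cite{AGQS} described the eigenvalue regions of certain one-step and multi-step choices, and Pokutta and Stellato \cite{PS} found the rate of the classical choice on strongly convex functions. Goujaud et al.\ \cite{GSDTP} studied cyclic step sizes, but for the heavy-ball method. The closest work with variable $c_k$ that we know is by Iutzeler and Hendrickx \cite[Section 3.3]{IH}. They optimized the sequence $0,c,0,c,\dots$ for a spectrum in $[0,b_N]$ and found that it beats the best fixed coefficient when $b_N$ is below about $0.727$. It loses on more slowly converging iterations.

In this paper we optimize over \emph{all} coefficient sequences. The answer again has three regimes, with the ratio $\frac13$ replaced by $\frac18$. For example, if $-\frac18b_N\le b_1\le\frac14b_N$, then the optimal ACF is
$$
\frac{3\sqrt3\,b_N}{(4-b_N)^{3/2}+(8+b_N)\sqrt{1-b_N}}=1-\sqrt{3(1-b_N)}+O(1-b_N).
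$$
We solve the same problem for every interval and for extrapolation from any number $m$ of previous iterates, and we prove that fixed coefficients are never optimal on an interval. We then treat complex spectra.

Our starting point is an observation of De Sterck, He and Krzysik \cite[Proposition 2.3]{DHK}: the error polynomial gains a factor $\mB$ every $m+1$ steps. It is therefore an incomplete polynomial in the sense of Lorentz \cite{Lor}, and its size is governed by weighted potential theory \cite{ST}. We show that, asymptotically, this factor is the only restriction that the scheme imposes.

Section~\ref{sec:real} treats real eigenvalues. Section~\ref{sec:complex} treats complex eigenvalues and compares the result with Chebyshev acceleration. Section~\ref{sec:num} evaluates the formulas on examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Optimal Acceleration with Variable Coefficients}\label{sec:real}
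Fix an integer $m\ge1$, put $\theta=1/(m+1)$, and consider
\begin{equation}\label{eq:scheme}
\vy_k=\vx_k+\sum_{i=1}^{\min(k,m)}c_{k,i}(\vx_k-\vx_{k-i}),\qquad \vx_{k+1}=\mB\vy_k+\bm d .
\end{equation}
The case $m=1$ is \eqref{eq:nes}. We call the array of real numbers $c_{k,i}$ a \emph{schedule}, and we call step $k$ \emph{plain} if $\vy_k=\vx_k$. The error $\ve_k=\vx_k-\vx^*$ relative to the solution $\vx^*$ equals $P_k(\mB)\ve_0$. Here $P_0=1$, and $P_{k+1}(z)$ is $z$ times an affine combination of $P_k,\dots,P_{\max(k-m,0)}$. The ACF of a schedule on $\mB$ is $\limsup_k\|P_k(\mB)\|^{1/k}$.

For $b_1<b_N<1$, let $\mathcal B$ be the set of real square matrices with real spectrum and extreme eigenvalues $b_1$ and $b_N$. They need not be diagonalizable. The best ACF that can be guaranteed from $b_1$ and $b_N$ is
$$
R_m=\inf_{\text{schedules}}\ \sup_{\mB\in\mathcal B}\ \limsup_{k\to\infty}\|P_k(\mB)\|^{1/k}.
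$$
We begin with the polynomials that the scheme can produce. Part (a) of the following lemma is the observation from \cite{DHK}.

\begin{lemma}\label{lem:poly}
(a) For every schedule, $P_k$ is real, $\deg P_k\le k$, $P_k(1)=1$, and $z^{\lceil\theta k\rceil}$ divides $P_k$.

(b) Let $q(z)=\sum_{i=0}^m\alpha_iz^{m-i}$ be real with $q(1)=1$. Then $m$ plain steps, followed by one step with $c_{k,i}=-\alpha_i$ for $1\le i\le m$, multiply the error by $\mB q(\mB)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Let $K\subset\CC$ be compact. We write $\|\cdot\|_K$ for the maximum norm on $K$ and $\Omega$ for the unbounded component of $\CC\setminus K$. For a probability measure $\nu$ on $K$, set
$$
\Lambda_\nu(z)=\int\log|z-x|\,d\nu(x),\qquad U_\nu(z)=\theta\log|z|+(1-\theta)\Lambda_\nu(z).
$$
The two terms of $U_\nu$ represent the forced zeros and the free zeros of $P_k$. We call $\nu$ \emph{extremal} for $K$ if $\Lambda_\nu$ is finite and continuous on $\CC$ and, for some $\ell\in\RR$, the function $u=U_\nu-\ell$ satisfies
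\begin{equation}\label{eq:extremal}
u\le0\ \text{ on }K,\qquad u=0\ \text{ on }\supp\nu .
\end{equation}
An extremal measure gives a lower bound through the weighted Bernstein--Walsh inequality (cf.\ \cite[Chapter III]{ST}), which we need in the following form.

\begin{lemma}\label{lem:BW}
Let $\nu$ be extremal for $K$, and let $H=\theta\log|z|+V$ with $V$ subharmonic on $\CC$. If $H\le\log|z|+O(1)$ at infinity and $H\le M$ on $K$, then $H\le M+u$ on $\CC$. Equality at one point of $\Omega\setminus\{0\}$ implies equality throughout $\Omega$. In particular, every polynomial with the properties in Lemma~\ref{lem:poly}(a) satisfies $\|P_k\|_K\ge e^{-ku(1)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:BW}.
\end{proof}

Next we find an extremal measure for $K=[b_1,b_N]$. Define $v_0\in(1,m+1)$ and $\tau=\tau_m$ by
\begin{equation}\label{eq:tau}
\left(\frac{v_0+1}{v_0-1}\right)^{m+1}=\frac{m+1+v_0}{m+1-v_0},\qquad \tau=\frac{1-\theta^2v_0^2}{v_0^2-1}.
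\end{equation}
There is exactly one such $v_0$, because the left side of the equation decreases from $+\infty$ and the right side increases to $+\infty$. Appendix~\ref{app:measure} shows that $0<\tau<1$. The pairs $b_1<b_N$ fall into three disjoint regimes:
$$
T_{top}:\ b_1\ge-\tau b_N,\qquad T_{bot}:\ b_N\le-\tau b_1,\qquad T_{mid}:\ \text{all other pairs}.
$$
Note that $b_N>0$ in $T_{top}$ and $T_{mid}$, and that $b_1<0$ in $T_{bot}$ and $T_{mid}$. Put $(a,b)=(b_1,b_N)$ in $T_{top}$ and $(a,b)=(b_N,b_1)$ in $T_{bot}$. In both cases let
$$
\sigma=\sqrt{\max(\theta^2,a/b)},\qquad v(z)=\sqrt{\frac{z-b}{z-\sigma^2b}},\quad \operatorname{Re}v\ge0 .
$$
For $T_{mid}$, write $y_+=\max(y,0)$ and define
\begin{equation}\label{eq:W}
W_p(x)=\theta^2+(1-\theta^2)\frac{x(x-p)}{(x-b_1)(x-b_N)},\qquad
\Phi(p)=\mathrm{p.v.}\!\int_{b_1}^{b_N}\frac{\sqrt{W_p(x)_+}}{x}\,dx .
\end{equation}

\begin{lemma}\label{lem:measure}
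(a) In $T_{top}$ and $T_{bot}$, the measure on the segment between $\sigma^2b$ and $b$ given by
\begin{equation}\label{eq:nu1}
(1-\theta)\,d\nu=\frac{|x-\theta\sigma b|\,dx}{\pi|x|\sqrt{(b-x)(x-\sigma^2b)}}
\end{equation}
is extremal for $[b_1,b_N]$, and
\begin{equation}\label{eq:u1}
u(z)=\log\left|\frac{1+v(z)}{1-v(z)}\right|-\theta\log\left|\frac{1+\sigma v(z)}{1-\sigma v(z)}\right| .
\end{equation}

(b) In $T_{mid}$, the function $\Phi$ is strictly increasing on $[b_1,b_N]$ and has a zero $p\in(b_1,b_N)$. For this $p$, the measure on $[b_1,b_N]$ given by
\begin{equation}\label{eq:nu2}
(1-\theta)\,d\nu=\frac{\sqrt{(-W_p(x))_+}}{\pi|x|}\,dx
\end{equation}
is extremal, and $u(y)=\int_{b_N}^yx^{-1}\sqrt{W_p(x)}\,dx$ for $y>b_N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:measure}.
\end{proof}

For $K=[0,b]$, the function \eqref{eq:u1} is the classical growth function of incomplete polynomials \cite{KL,SV}. In all regimes our proof uses the standard square-root ansatz for equilibrium measures \cite{DKM}.

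We now turn $\nu$ into a schedule. Let $\zeta:[0,1]\to\supp\nu$ be a monotone map that carries Lebesgue measure to $\nu$. Let $(t_j)_{j\ge1}=(\frac12,\frac14,\frac34,\frac18,\frac58,\dots)$ be the van der Corput sequence, and put $\zeta_j=\zeta(t_j)$. This kind of ordering was used for Richardson iteration in \cite{FR}. The \emph{quantile schedule} applies Lemma~\ref{lem:poly}(b) repeatedly, with
$$
q(z)=\prod_{l=(j-1)m+1}^{jm}\frac{z-\zeta_l}{1-\zeta_l}
$$
in the $j$th block of $m+1$ steps. For $m=1$ it is simply
\begin{equation}\label{eq:ck}
c_{2j}=0,\qquad c_{2j-1}=\frac{\zeta_j}{1-\zeta_j}.
\end{equation}
The coefficients are bounded, and they do not depend on the total number of iterations.

\begin{lemma}\label{lem:schedule}
There is a constant $C=C(m,b_1,b_N)$ such that the quantile schedule satisfies
$$
|P_k(z)|\le|z|^i\exp\Big((k-i)\big(u(z)-u(1)\big)+C\log^2(k+2)\Big)
$$
for all $z\ne0$ and $k\ge0$, where $i\in\{0,\dots,m\}$ is the remainder of $k$ modulo $m+1$. Its ACF on any matrix $\mB$ is at most the maximum of $e^{u(z)-u(1)}$ over the eigenvalues $z$ of $\mB$.
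\end{lemma}
\begin{proof}
See Appendix~\ref{app:schedule}.
\end{proof}

Finally we consider fixed coefficients $c=(c_1,\dots,c_m)\in\RR^m$. Let $r(c,z)$ be the largest modulus of a root $\lambda$ of
\begin{equation}\label{eq:char}
\lambda^{m+1}=z\sum_{i=0}^m\alpha_i\lambda^{m-i},\qquad \alpha_0=1+\sum_{i=1}^mc_i,\quad \alpha_i=-c_i\ \ (i\ge1).
\end{equation}
The convergence factor minimized in \cite{DH,HY} is the maximum of $r(c,z)$ over the spectrum. In particular, for $m=1$ we have $r^*=\max_{z\in[b_1,b_N]}r(c^*,z)$ by \cite[Lemma 2 and Theorem 1]{HY}. The next lemma shows that fixed coefficients can be optimal only on very special sets.

\begin{lemma}\label{lem:fixed}
Let $\nu$ be extremal for a compact set $K$ with $1\in\Omega$, and let $c\in\RR^m$. Then $\max_{z\in K}r(c,z)\ge e^{-u(1)}$. If equality holds, then
$$
\CC\setminus\Omega=\{z:\ r(c,z)\le e^{-u(1)}\},
$$
and this set contains a neighborhood of the origin.
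\end{lemma}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

These lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $b_1<b_N<1$. Then the optimal ACF is
\begin{equation}\label{eq:main}
R_m=\begin{cases}
\displaystyle\left|\frac{1-v}{1+v}\right|\left(\frac{1+\sigma v}{1-\sigma v}\right)^{\theta},\quad v=\sqrt{\frac{1-b}{1-\sigma^2b}},&\text{in }T_{top}\text{ and }T_{bot},\\[14pt]
\displaystyle\exp\left(-\int_{b_N}^1\frac{\sqrt{W_p(x)}}{x}\,dx\right),\quad\Phi(p)=0,&\text{in }T_{mid}.
\end{cases}
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] The quantile schedule has ACF at most $R_m$ on every $\mB\in\mathcal B$. For a constant $C=C(m,b_1,b_N)$ and all $k$, it satisfies
$$
R_m^k\le\|P_k\|_{[b_1,b_N]}\le R_m^k\,e^{C\log^2(k+2)}.
$$
\item[(ii)] For every $k$ there are a symmetric $\mB\in\mathcal B$ and a vector $\ve_0\ne0$ such that $\|\ve_k\|_2\ge R_m^k\|\ve_0\|_2$ for all choices of coefficients, including choices that depend on $\mB$ and $\ve_0$.
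\item[(iii)] Every fixed $c\in\RR^m$ has $\max_{z\in[b_1,b_N]}r(c,z)>R_m$. In particular, $R_1<r^*$ whenever $-1<b_1<b_N<1$.
\item[(iv)] If $b_N\ge0$, then $R_m<1$ if and only if $b_1>-1/\tau_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For Nesterov's scheme itself, the formulas simplify.

\begin{corollary}\label{cor:one}
Let $m=1$. Then $\tau=\frac18$. In $T_{top}$ and $T_{bot}$, if $a/b\le\frac14$, then
\begin{equation}\label{eq:psi}
R_1=\psi(b):=\frac{3\sqrt3\,|b|}{(4-b)^{3/2}+(8+b)\sqrt{1-b}},
\end{equation}
and this value is attained by \eqref{eq:ck} with
$$
\zeta_j=\frac b4\cdot\frac{4+\eta_j^2}{1+\eta_j^2},\qquad \eta_j=2\sinh\left(\frac13\operatorname{arsinh}\tan\frac{\pi t_j}2\right).
$$
If $b_1=-b_N$, then $R_1=\sqrt{\psi(b_N^2)}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\begin{remark}
For $m=1$ no fixed coefficient gives a factor below one when $b_1\le-3$ \cite[Lemma 3.2]{DH}. For $b_N\ge0$, part (iv) moves this limit to $-8$. For $m=2$, equation \eqref{eq:tau} gives $v_0^2=3+2\sqrt3$, and the limit is $-(9+6\sqrt3)\approx-19.39$.
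\end{remark}

\begin{remark}
On a linear problem, undamped Anderson acceleration with window $m$ has the form \eqref{eq:scheme}, as does any rule that adaptively resets the momentum coefficient. Part (ii) applies to all these methods. Also, a fixed damping $\mB\mapsto\mI-\omega(\mI-\mB)$ with $\omega>0$ only changes the interval. Hence part (iii) also improves on the jointly optimal damping and fixed coefficient of \cite[Theorem 3.4]{DH}.
\end{remark}

\section{Complex Eigenvalues}\label{sec:complex}
We first determine exactly which additional eigenvalues the quantile schedule tolerates.

\begin{theorem}\label{thm:robust}
Apply the quantile schedule for $[b_1,b_N]$ to an arbitrary square matrix $\mB$. Its ACF is at most $R_m$ if and only if all eigenvalues of $\mB$ lie in $\mathcal E=\{z\in\CC:u(z)\le0\}$. In $T_{top}$ and $T_{bot}$ with $\sigma=\theta$, the largest disk centered at the origin and contained in $\mathcal E$ has radius $\tau|b|$.
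\end{theorem}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

For $m=1$ this radius is $|b|/8$, which is smaller than the radius $|b|/3$ in \cite[Theorem 2]{HY}. If more complex eigenvalues are expected, the schedule should be designed for the larger set. We then need to place nonreal zeros using real coefficients. Lemma~\ref{lem:poly}(b) cannot do this for $m=1$, and it forces one real zero per block for every odd $m$. A block of twice the length removes this restriction.

\begin{lemma}\label{lem:pairs}
Let $K\subset\CC\setminus\{1\}$ be compact, and let $q$ be a real polynomial of degree $2m$ with zeros in $K$ and $q(1)=1$. Then some schedule has $P_{2m+2}(z)=z^2q(z)$. It can be chosen so that the coefficients of $P_0,\dots,P_{2m+2}$ are bounded in terms of $K$ and $m$ alone.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pairs}.
\end{proof}

\begin{theorem}\label{thm:general}
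Let $K\subset\CC\setminus\{1\}$ be nonempty, compact and symmetric about the real axis, and suppose that no connected component of $K$ is a single point. Let $\nu$ be the probability measure on $K$ that maximizes
$$
\iint\log\big(|x-y|\,|xy|^{1/m}\big)\,d\nu(x)\,d\nu(y).
$$
Then $\nu$ is extremal for $K$. Put $R_m(K)=e^{-u(1)}$. Every schedule satisfies $\|P_k\|_K\ge R_m(K)^k$ for all $k$. Some schedule satisfies $\|P_k\|_K^{1/k}\to R_m(K)$ and has ACF at most $R_m(K)$ on every matrix with spectrum in $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

It follows that a smaller ACF is possible while keeping all the robustness guaranteed in \cite{HY}.

\begin{corollary}\label{cor:disk}
Let $-1<b_1<b_N<1$ and $b_1\ne-b_N$. Let $K$ be the union of $[b_1,b_N]$ and the closed disk of \cite[Theorem 2]{HY}. Then $R_1(K)<r^*$.
\end{corollary}
\begin{proof}
The disk is centered at $0$ and has radius in $(0,1)$. By \cite[Theorems 1 and 2]{HY}, $\max_Kr(c^*,\cdot)=r^*$ and $0<|c^*|<1$. By Lemma~\ref{lem:fixed}, either $R_1(K)<r^*$ or $K=\{z:r(c^*,z)\le r^*\}$. In the second case, every $z\in\partial K$ equals $\lambda^2/((1+c^*)\lambda-c^*)$ for some $\lambda$ with $|\lambda|=r^*$. Since $c^*(1+c^*)\neq0$, the modulus of this expression takes each value for at most two such $\lambda$. This is impossible, because $\partial K$ contains an arc of a circle centered at $0$.
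\end{proof}

\subsection{Comparison to Chebyshev acceleration}
Chebyshev acceleration based on $b_1$ and $b_N$ has the ACF \cite{HaY}
$$
r_C=\frac{\sqrt{1-b_1}-\sqrt{1-b_N}}{\sqrt{1-b_1}+\sqrt{1-b_N}}
=\exp\left(-\int_{b_N}^1\frac{dx}{\sqrt{(x-b_1)(x-b_N)}}\right).
$$
With a fixed coefficient, Nesterov's scheme can need arbitrarily many times more iterations, as the case $b_1=-b_N$, $b_N\to1$ shows. With variable coefficients the gap is uniformly small in the following range.

\begin{theorem}\label{thm:cheb}
For all $b_1<b_N<1$ we have $r_C<R_m$. If $-b_N\le b_1\le0$, then
$$
R_m\le r_C^{\sqrt{1-\theta^2}},
$$
and no larger exponent is valid throughout this range.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cheb}.
\end{proof}

In this range, \eqref{eq:nes} therefore needs asymptotically at most $2/\sqrt3\approx1.155$ times as many iterations as Chebyshev acceleration. For $m=2$ the ratio is at most $3/\sqrt8\approx1.061$.

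\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} lists values of the closed formulas above; they are not measurements from solver runs. Its last column is the asymptotic ratio of the iteration count for the best fixed coefficient to the count for the quantile schedule with $m=1$.

The row $(-0.6,0.6)$ corresponds to the V$(1,0)$ cycle with Jacobi damping $0.8$ in \cite[Section 4]{HY}. A fixed coefficient gives no acceleration there, and retuning the damping was reported to give an ACF of $0.45$. For this interval Theorem~\ref{thm:main} gives $0.370$ with the damping unchanged.

\begin{table}[ht]
\centering
\begin{tabular}{rrccccc}
\toprule
$b_1$&$b_N$&$r^*$&$R_1$&$R_2$&$r_C$&$\log R_1/\log r^*$\\
\midrule
$0$&$0.6$&0.368&0.266&0.242&0.225&1.32\\
$0$&$0.9$&0.684&0.565&0.539&0.519&1.50\\
$0$&$0.99$&0.900&0.840&0.828&0.818&1.65\\
$-0.6$&$0.6$&0.600&0.370&0.349&0.333&1.94\\
$-0.9$&$0.9$&0.900&0.664&0.643&0.627&3.88\\
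$-0.99$&$0.99$&0.990&0.884&0.875&0.868&12.25\\
$-0.9$&$0$&0.378&0.227&0.186&0.159&1.53\\
$-3$&$0$&1.000&0.547&0.416&0.333&$\infty$\\
\bottomrule
\end{tabular}
\caption{The ACF for the best fixed coefficient ($r^*$), for the best schedules ($R_1$ and $R_2$), and for Chebyshev acceleration ($r_C$).}\label{tab}
\end{table}

The trends in the table follow from \eqref{eq:psi}. Let $b_N\to1$. For $b_1=0$ we have $1-R_1\sim\sqrt{3(1-b_N)}$, against $1-r^*=\sqrt{1-b_N}$. For $b_1=-b_N$ we have $1-R_1\sim\sqrt{3(1-b_N)/2}$, against $1-r^*=1-b_N$.

\section{Discussion and Conclusion}\label{sec:conc}
We have determined how fast Nesterov's scheme and its multi-step versions can be guaranteed to converge, given a real interval or a complex region that contains the spectrum. On an interval, an explicit schedule attains the optimum, and it is strictly better than every fixed choice of coefficients. The remaining gap to Chebyshev acceleration comes from the zeros that the scheme forces at the origin.

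Our analysis is for linear problems in exact arithmetic. The coefficients \eqref{eq:ck} can approach $b_N/(1-b_N)$, and the error need not decrease monotonically. We have not tried to minimize the subexponential factor in Theorem~\ref{thm:main}(i), which matters in short runs. Its best possible size, and the behavior of these schedules on nonlinear problems, are natural next questions.

\appendix
\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
In (a), only the divisibility needs an argument. By induction, each of $P_k,\dots,P_{\max(k-m,0)}$ vanishes at $0$ to order at least $\theta(k-m)$. Hence $P_{k+1}$ vanishes to order at least $1+\theta(k-m)=\theta(k+1)$, and the order is an integer.

For (b), let $\ve$ be the error at the start of the block. After $m$ plain steps, the last $m+1$ errors are $\ve,\mB\ve,\dots,\mB^m\ve$. Since $\sum_i\alpha_i=1$, the extrapolated point has error $q(\mB)\ve$, and the next iterate has error $\mB q(\mB)\ve$. \qed

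\section{Proof of Lemma~\ref{lem:BW}}\label{app:BW}
Let $S=\supp\nu$. Since $u(0)=-\infty$, we have $0\notin S$. The function
$$
D=V-(1-\theta)\Lambda_\nu+\ell-M
$$
equals $H-u-M$ away from $0$. It is upper semicontinuous on $\CC$, subharmonic off $S$, and nonpositive on $S$. It is bounded above near infinity, so it extends subharmonically to that point. The maximum principle on the components of $(\CC\cup\{\infty\})\setminus S$ gives $D\le0$. If $D$ vanishes at a point of the connected open set $\Omega$, then it vanishes throughout $\Omega$.

For the last claim, take $H=\frac1k\log|P_k|$ and $M=\frac1k\log\|P_k\|_K$. The function $V$ is subharmonic because $z^{\lceil\theta k\rceil}$ divides $P_k$. Evaluating at $z=1$ gives $0\le M+u(1)$. \qed

\section{Proof of Lemma~\ref{lem:measure}}\label{app:measure}
\emph{A common construction.} Let $S\subset\RR\setminus\{0\}$ be a union of one or two compact intervals. Suppose that $h$ has the following properties:
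\begin{itemize}
\item $h$ is analytic off $S$, with $h(\bar z)=\overline{h(z)}$, $h(\infty)=1$ and $h(0)=\theta$;
\item $h(z)=O(|z-e|^{-1/2})$ near each endpoint $e$ of $S$;
\item $h$ extends continuously from above to the interior of $S$, and there $h(x+\mathrm i0)/x=-\mathrm i\,|h(x+\mathrm i0)/x|$.
\end{itemize}
The function $(h(z)-\theta)/z$ is analytic off $S$ and is asymptotic to $(1-\theta)/z$ at infinity. Cauchy's formula, with the contour shrunk onto $S$, gives
$$
\frac{h(z)-\theta}{z}=(1-\theta)\int_S\frac{d\nu(x)}{z-x},\qquad (1-\theta)\,d\nu=\frac{|h(x+\mathrm i0)|}{\pi|x|}\,dx .
$$
Letting $z\to\infty$ shows that $\nu$ is a probability measure. The bound at the endpoints gives $\nu(I)\le C|I|^{1/2}$ for every interval $I$. Therefore, uniformly in $z\in\CC$,
\begin{equation}\label{eq:trunc}
0\le\int\log\max(|z-x|,\delta)\,d\nu(x)-\Lambda_\nu(z)=\int_0^\delta\nu\{x:|x-z|<s\}\,\frac{ds}s\le C'\sqrt\delta .
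\end{equation}
Thus $\Lambda_\nu$ is a uniform limit of continuous functions, and so it is finite and continuous. Off $S\cup\{0\}$ we have $2\partial_zU_\nu=h(z)/z$. Integrating along horizontal lines and letting them approach $\RR$ from above, we obtain
\begin{equation}\label{eq:deriv}
U_\nu'(x)=h(x)/x\ \text{ on }\RR\setminus(S\cup\{0\}),\qquad U_\nu\text{ is constant on each interval of }S.
\end{equation}

\emph{Part (a).} The reflection $z\mapsto-z$ reduces $T_{bot}$ to $T_{top}$, so assume $b>0$. Take $S=[\sigma^2b,b]$ and
$$
h(z)=\frac{z-\theta\sigma b}{(z-\sigma^2b)\,v(z)} .
$$
We have $v(0)=1/\sigma$, so $h(0)=\theta$. In the interior of $S$ we have $v(x+\mathrm i0)=\mathrm i|v|$ and $x>\sigma^2b\ge\theta\sigma b$. Hence $h$ has the required properties, and the resulting measure is \eqref{eq:nu1}. From $z=b(1-\sigma^2v^2)/(1-v^2)$ we get $dz/z=2v(1-\sigma^2)\,dv/((1-v^2)(1-\sigma^2v^2))$, and therefore
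$$
z\frac{d}{dz}\left(\log\frac{1+v}{1-v}-\theta\log\frac{1+\sigma v}{1-\sigma v}\right)
=\frac{1-\sigma^2v^2-\theta\sigma(1-v^2)}{(1-\sigma^2)v}=h(z).
$$
So the right side of \eqref{eq:u1} differs from $U_\nu$ by a constant. It vanishes on $S$, where $v$ is purely imaginary or infinite. It remains to check that $u\le0$ on $[a,b]$.

If $\sigma^2=a/b$, then $S=[a,b]$ and there is nothing to check. If $\sigma=\theta$, then $h=1/v>0$ on $\RR\setminus S$. By \eqref{eq:deriv}, $u$ is strictly decreasing on $(-\infty,0)$ and strictly increasing on $(0,\theta^2b)$. By \eqref{eq:tau}, $v(-\tau b)=v_0$ and $u(-\tau b)=0$. Thus
\begin{equation}\label{eq:sign}
u>0\ \text{ on }(-\infty,-\tau b),\qquad u\le0\ \text{ on }[-\tau b,b]\qquad(\sigma=\theta,\ b>0).
\end{equation}
This proves (a), since $a\ge-\tau b$. Also $u(-b)>u(b)=0$, because $S\subset(0,\infty)$. Hence $\tau<1$.

\emph{Part (b).} Write
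$$
\Phi(p)=\theta\log\frac{b_N}{|b_1|}+\int_{b_1}^{b_N}\frac{\sqrt{W_p(x)_+}-\theta}{x}\,dx .
$$
On $(b_1,b_N)$ the derivative $\partial W_p(x)/\partial p$ has the sign of $x$. The integrand is therefore nondecreasing in $p$, and strictly increasing for small $x\ne0$. It is bounded for $p=b_1$ and for $p=b_N$. By dominated convergence, $\Phi$ is continuous and strictly increasing on $[b_1,b_N]$.

We have $W_{b_1}(x)=(x-\theta^2b_N)/(x-b_N)$. Let $u_0$ be the function \eqref{eq:u1} with $b=b_N$ and $\sigma=\theta$. Since $u_0-\theta\log|z|$ is smooth near $0$, \eqref{eq:deriv} gives $\Phi(b_1)=u_0(\theta^2b_N)-u_0(b_1)=-u_0(b_1)$. This is negative by \eqref{eq:sign}, because $b_1<-\tau b_N$. By reflection, $b_N>-\tau b_1$ gives $\Phi(b_N)>0$. So $\Phi$ has a zero $p\in(b_1,b_N)$.

The monic quadratic $(x-b_1)(x-b_N)W_p(x)$ is positive at $b_1$ and $b_N$ and equals $\theta^2b_1b_N<0$ at $0$. Its zeros therefore satisfy $b_1<s_-<0<s_+<b_N$ and $s_-s_+=\theta^2b_1b_N$. Take $S=[b_1,s_-]\cup[s_+,b_N]$ and, with principal square roots,
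$$
h(z)=\sqrt{\frac{z-s_-}{z-b_1}}\ \sqrt{\frac{z-s_+}{z-b_N}} .
$$
Then $h^2=W_p$, $h>0$ on $\RR\setminus S$, and $h(0)=\theta$. The boundary value from above is $\mathrm i|h|$ on $(b_1,s_-)$ and $-\mathrm i|h|$ on $(s_+,b_N)$. The common construction applies and yields \eqref{eq:nu2}.

By \eqref{eq:deriv}, $U_\nu(s_+)-U_\nu(s_-)=\Phi(p)=0$, so $U_\nu$ takes a single value $\ell$ on $S$. It decreases on $(s_-,0)$ and increases on $(0,s_+)$, which gives \eqref{eq:extremal}. The formula for $u(y)$ also follows from \eqref{eq:deriv}. \qed

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}
Koksma's inequality and the discrepancy bound for the van der Corput sequence \cite[Chapter 2]{KN} give an absolute constant $C_0$ such that
\begin{equation}\label{eq:koksma}
\Big|\sum_{l=1}^Jf(t_l)-J\int_0^1f(t)\,dt\Big|\le C_0\log(J+1)\operatorname{Var}(f)
\end{equation}
for all $J\ge1$ and all $f$ of bounded variation on $[0,1]$.

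Take $f(t)=\log\max(|z-\zeta(t)|,J^{-2})$. Since $\zeta$ is real and monotone, $f$ has at most two monotone pieces. Its oscillation is at most $\log(1+(b_N-b_1)J^2)$, so $\operatorname{Var}(f)$ is at most twice this number. Combining \eqref{eq:koksma} with \eqref{eq:trunc} for $\delta=J^{-2}$, we get, uniformly in $z$,
$$
\sum_{l=1}^J\log|z-\zeta_l|\le J\Lambda_\nu(z)+C_1\log^2(J+1).
$$
Applying \eqref{eq:koksma} to the bounded monotone function $\log(1-\zeta(t))$ gives
$$
\sum_{l=1}^J\log(1-\zeta_l)\ge J\Lambda_\nu(1)-C_2\log(J+1).
$$
For $k=j(m+1)+i$, the quantile schedule has
\begin{equation}\label{eq:product}
P_k(z)=z^{j+i}\prod_{l=1}^{jm}\frac{z-\zeta_l}{1-\zeta_l}.
\end{equation}
Since $j=\theta(k-i)$ and $J:=jm=(1-\theta)(k-i)$, the stated bound follows. It is trivial for $j=0$.

For the ACF, write $P_k(\mB)=\frac1{2\pi\mathrm i}\oint_\Gamma P_k(z)(z\mI-\mB)^{-1}dz$, where $\Gamma$ consists of small circles about the eigenvalues. The bound shows that the ACF is at most $\max_\Gamma e^{u-u(1)}$. The function $e^u$ is continuous on $\CC$, so we may let the radii tend to zero. \qed

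\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}
Put $R=e^{-u(1)}$ and $H(z)=\log r(c,z)$. The function $r(c,\cdot)$ is continuous. Because $\sum_i\alpha_i=1$, it vanishes only at $0$, it tends to infinity with $z$, and $r(c,1)\ge1$. It is the spectral radius of a companion matrix that depends analytically on $z$, so $H$ is subharmonic by Vesentini's theorem \cite[Section 6.4]{Ran}. The standard bound for the roots of a polynomial gives
\begin{equation}\label{eq:roots}
r(c,z)\le2\max_{0\le i\le m}|\alpha_iz|^{1/(i+1)} .
\end{equation}
Hence $H\le\log|z|+O(1)$ at infinity. Also $V=H-\theta\log|z|$ is bounded above near $0$, so it extends subharmonically to $\CC$. Lemma~\ref{lem:BW} gives $0\le H(1)\le\max_KH+u(1)$, which is the stated inequality.

Now suppose that $\max_KH=\log R$. Then equality holds at $z=1$, so
\begin{equation}\label{eq:rigid}
H=\log R+u\quad\text{on }\Omega .
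\end{equation}
We claim that $H\ge\log R$ on $\Omega$. Otherwise there is a point $z_0\in\Omega\setminus\{0\}$ in the bounded open set $\{H<\log R\}$. Let $G$ be the component of this set that contains $z_0$.

We first show that $V$ is harmonic on $G$. Let $\Delta$ be a smoothly bounded domain with $z_0\in\Delta$, $\overline\Delta\subset G$ and $0\notin\partial\Delta$. Let $\widetilde V$ equal $V$ outside $\Delta$, and let it be the harmonic extension of $V|_{\partial\Delta}$ inside. Then $\widetilde V$ is subharmonic on $\CC$ and $\widetilde V\ge V$. The subharmonic function $\widetilde H=\theta\log|z|+\widetilde V$ is at most $\log R$ on $\Delta$ by the maximum principle. Hence $\widetilde H\le\log R$ on $K$. Lemma~\ref{lem:BW} and \eqref{eq:rigid} give $\widetilde H(z_0)\le H(z_0)$. So $V-\widetilde V$, which is subharmonic on $\Delta$, attains its maximum $0$ at $z_0$ and vanishes on $\Delta$. Such domains $\Delta$ exhaust $G$, so $V$ is harmonic on $G$.

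If $0\notin G$, then $H$ is harmonic on $G$ and equals $\log R$ on $\partial G$. This forces $H=\log R$ on $G$, a contradiction.

If $0\in G$, then $\alpha_m\ne0$, since otherwise \eqref{eq:roots} gives $V(z)\to-\infty$ as $z\to0$. The product of the roots of \eqref{eq:char} has modulus $|\alpha_mz|$, so $V\ge\theta\log|\alpha_m|$. As $z\to0$, all roots tend to $0$ and satisfy $\lambda^{m+1}=z(\alpha_m+o(1))$. Hence $V(0)=\theta\log|\alpha_m|$, and $V$ is constant on $G$ by the minimum principle. By \eqref{eq:rigid}, $\Lambda_\nu$ is constant near $z_0$. Being harmonic on $\Omega$, it is constant on $\Omega$. This contradicts $\Lambda_\nu(z)\to\infty$ as $z\to\infty$, and the claim is proved.

In particular $0\notin\Omega$. By \eqref{eq:rigid}, $H$ is harmonic and nonconstant on $\Omega$, so $H>\log R$ there. On $\CC\setminus\Omega$ the maximum principle gives $H\le\log R$. This identifies the level set. It contains a neighborhood of $0$ because $r(c,0)=0<R$. \qed

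\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $K=[b_1,b_N]$ and $R=e^{-u(1)}$. By Lemma~\ref{lem:measure}, $R$ is the right side of \eqref{eq:main}. Since $u\le0$ on $K$, Lemmas~\ref{lem:BW} and~\ref{lem:schedule} give (i) with $R$ in place of $R_m$. In particular $R_m\le R$.

For the reverse inequality, the point of $K$ where $|P_k|$ is large must be made independent of $k$. We use the Remez inequality \cite[Section 5.1]{BE}: if $\deg P\le k$ and $|P|\le M$ on a set $E\subset K$ of measure $|E|>0$, then
$$
\|P\|_K\le M\big(y+\sqrt{y^2-1}\big)^k,\qquad y=2|K|/|E|-1 .
$$
Fix a schedule and a number $\rho$ greater than the supremum of its ACF over $\mathcal B$. The matrices $\operatorname{diag}(b_1,x,b_N)$ show that $\limsup_k|P_k(x)|^{1/k}<\rho$ for every $x\in K$. So the closed sets
$$
E_j=\{x\in K:\ |P_k(x)|\le j\rho^k\text{ for all }k\}
$$
increase to $K$, and $y_j=2|K|/|E_j|-1\to1$. Lemma~\ref{lem:BW} and the Remez inequality give $R^k\le j\rho^k\big(y_j+(y_j^2-1)^{1/2}\big)^k$. Taking $k$th roots and letting first $k\to\infty$ and then $j\to\infty$, we get $R\le\rho$. Hence $R_m=R$.

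For (ii) we use a duality argument familiar from the conjugate gradient method \cite{Gre}. Let $\mathcal P$ be the affine space of polynomials with the properties in Lemma~\ref{lem:poly}(a), and let $P^*$ minimize $\|\cdot\|_K$ on $\mathcal P$. The characterization of best uniform approximations \cite{RS} provides finitely many points $x_i\in K$ and weights $w_i>0$ with $\sum_iw_i=1$ such that
$$
|P^*(x_i)|=\|P^*\|_K,\qquad \sum_iw_iP^*(x_i)\big(P(x_i)-P^*(x_i)\big)=0\quad\text{for all }P\in\mathcal P .
$$
It follows that $\sum_iw_iP(x_i)^2\ge\|P^*\|_K^2\ge R^{2k}$ for all $P\in\mathcal P$. Take $\mB=\operatorname{diag}(b_1,b_N,x_1,x_2,\dots)$ and $\ve_0=(0,0,\sqrt{w_1},\sqrt{w_2},\dots)^T$. However the coefficients are chosen, $P_k\in\mathcal P$, and (ii) follows.

Part (iii) follows from Lemma~\ref{lem:fixed}, because $\CC\setminus\Omega=K$ has no interior points.

For (iv), first consider $T_{top}$ and $T_{mid}$. There $b_N>0$, and $u'=h/x>0$ on $(b_N,\infty)$, so $R<1$. The condition $b_1>-1/\tau$ also holds, since $b_1\ge-\tau b_N>-1$ in $T_{top}$ and $-\tau b_1<b_N<1$ in $T_{mid}$. In $T_{bot}$ with $b_N\ge0$ we have $\sigma=\theta$. The reflection of \eqref{eq:sign} then shows that $u(1)>0$ if and only if $1>-\tau b_1$. \qed

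\section{Proof of Corollary~\ref{cor:one}}\label{app:one}
We have $(1\pm v)^2(2\mp v)=2\pm w$, where $w=3v-v^3$. For $m=1$, equation \eqref{eq:tau} thus reads $w=0$, so $v_0^2=3$ and $\tau=\frac18$. If $a/b\le\frac14$, then $\sigma=\theta=\frac12$, and \eqref{eq:main} gives $R_1^2=(2-w)/(2+w)$ with $v^2=4(1-b)/(4-b)$. Here $w=2Y/X$, where $X=(4-b)^{3/2}$ and $Y=(8+b)\sqrt{1-b}$. Since $X^2-Y^2=27b^2$, we obtain \eqref{eq:psi}.

The substitution $x=b(1+\sigma^2\eta^2)/(1+\eta^2)$, $\eta>0$, turns \eqref{eq:nu1} into
$$
(1-\theta)\,d\nu=\frac2\pi\left(\frac1{1+\eta^2}-\frac{\theta\sigma}{1+\sigma^2\eta^2}\right)d\eta .
$$
For $\sigma=\theta=\frac12$, the mass $t$ between $x$ and $b$ therefore satisfies $\pi t/2=2\arctan\eta-\arctan(\eta/2)$. Equivalently, $\eta^3+3\eta=2\tan(\pi t/2)$, which has the stated solution.

If $b_1=-b_N$, then $W_0(x)=(x^2-\theta^2b_N^2)/(x^2-b_N^2)$ is even, so $p=0$. The substitution $y=x^2$ gives
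$$
-\log R_1=\frac12\int_{b_N^2}^1\sqrt{\frac{y-\theta^2b_N^2}{y-b_N^2}}\,\frac{dy}y=-\frac12\log\psi(b_N^2),
$$
where the last equality is \eqref{eq:deriv} for the interval $[0,b_N^2]$. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
Sufficiency follows from Lemma~\ref{lem:schedule}. Conversely, let $z$ be an eigenvalue with $u(z)>0$. Then $z\notin[b_1,b_N]\cup\{0\}$, so $\log|z-\zeta(t)|$ has bounded variation. By \eqref{eq:koksma} and \eqref{eq:product}, $|P_k(z)|^{1/k}\to R_me^{u(z)}>R_m$. Since $\|P_k(\mB)\|\ge|P_k(z)|$, the ACF exceeds $R_m$.

For the last claim we may assume $b>0$. Then $|z-x|\le|z|+x$ on $\supp\nu$, so $u(z)\le u(-|z|)$. The claim now follows from \eqref{eq:sign}. \qed

\section{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}
The polynomial $q$ is a product of $m$ real quadratics, each equal to $1$ at $z=1$. Their coefficients are bounded, and their leading coefficients are bounded away from zero, in terms of $K$. If $m$ is even, we group them into two factors of degree $m$ and apply Lemma~\ref{lem:poly}(b) twice.

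Let $m$ be odd. Group the quadratics as $q=gf$, with $\deg g=m-1$ and $\deg f=m+1\ge2$. There is a number $\xi>1$, depending only on $K$ and $m$, such that $\beta=(f(\xi)-f(0))/\xi$ satisfies $|\beta|\ge|f(0)|+1$. Put $L(z)=f(0)+\beta z$. Then $\deg L=1$, $|L(1)|\ge1$, and $z(z-\xi)$ divides $f-L$.

Every $P_k$ equals $1$ at $z=1$. So any linear combination of them that equals $1$ at $z=1$ is an affine combination. We can therefore make the following choices in turn.
\begin{enumerate}
\item $P_i=z^i$ for $i<m$, by plain steps.
\item $P_m=zg$, since $g$ lies in the span of $P_0,\dots,P_{m-1}$.
\item $P_{m+1}=zgL/L(1)$, since $P_0,\dots,P_m$ have degrees $0,\dots,m$ and so span $gL$.
\item $P_{m+2}=z^2g\,(z-\xi)/(1-\xi)$, since $zg\,(z-\xi)$ lies in the span of $P_m$ and $P_{m+1}$.
\item $P_{m+1+i}=z^{i+1}g\,(z-\xi)/(1-\xi)$ for $2\le i\le m$, by plain steps.
\end{enumerate}
The last $m+1$ polynomials $P_{m+1},\dots,P_{2m+1}$ now span
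$$
zg\cdot\operatorname{span}\{L,\ z(z-\xi),\ \dots,\ z^m(z-\xi)\}.
$$
This space contains $zgf$, because $f-L$ is $z(z-\xi)$ times a polynomial of degree $m-1$. Hence we may take $P_{2m+2}=z^2gf$. All the listed polynomials have coefficients bounded in terms of $K$ and $m$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
The set $K$ has positive capacity, so $|z|^{1/m}$ is an admissible weight on $K$. Note that $(1-\theta)/m=\theta$. By the weighted Frostman theorem \cite[Theorem I.1.3]{ST}, the maximizer $\nu$ exists and is unique, and there is $\ell\in\RR$ such that $U_\nu\ge\ell$ on $S=\supp\nu$ and the set $E=\{z\in K:U_\nu(z)>\ell\}$ is polar.

We show that $E$ is empty. We use three facts from \cite[Section 3.8]{Ran}: an $F_\sigma$ polar set is thin at every point; the union of two sets that are thin at a point is thin there; and a connected set with more than one point is not thin at any of its points. The set $E$ is $F_\sigma$ because $U_\nu$ is upper semicontinuous. Suppose that $z_0\in E$. Then $K\setminus E$ is thin at $z_0$, because the subharmonic function $U_\nu$ is at most $\ell<U_\nu(z_0)$ on it. So $K$ is thin at $z_0$, which contradicts the hypothesis on its components.

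Thus \eqref{eq:extremal} holds, and $0\notin S$. The restriction of $\Lambda_\nu$ to $S$ is then finite and continuous. By the continuity principle \cite[Section 3.1]{Ran}, $\Lambda_\nu$ is continuous on $\CC$. Hence $\nu$ is extremal, and Lemma~\ref{lem:BW} gives the lower bound.

By uniqueness, $\nu$ is invariant under conjugation. Choose $\zeta_1,\zeta_2,\ldots\in S$ whose empirical measures converge weakly to $\nu$; almost every sequence of independent samples from $\nu$ has this property. Then $\nu_J=\frac1{2J}\sum_{l\le J}(\delta_{\zeta_l}+\delta_{\bar\zeta_l})$ also converges weakly to $\nu$. In the $j$th block of $2m+2$ steps, apply Lemma~\ref{lem:pairs} to
$$
q(z)=\prod_{l=(j-1)m+1}^{jm}\frac{(z-\zeta_l)(z-\bar\zeta_l)}{|1-\zeta_l|^2}.
$$
The blocks can be concatenated, since none uses an iterate that precedes its own starting point. For $k=2j(m+1)$ and $J=jm$ we get
$$
\tfrac1k\log|P_k(z)|=U_{\nu_J}(z)-U_{\nu_J}(1).
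$$
Since $1\notin K$, we have $U_{\nu_J}(1)\to U_\nu(1)$. If $z_J\to z$ along a subsequence, then $\limsup U_{\nu_J}(z_J)\le U_\nu(z)$. To see this, replace $\log|\cdot|$ by $\log\max(|\cdot|,\delta)$, pass to the limit, and let $\delta\to0$. Consequently, for every compact set $\Gamma\subset\CC$,
$$
\limsup_{k\to\infty}\|P_k\|_\Gamma^{1/k}\le\max_\Gamma e^{u-u(1)} .
$$
This holds first for $k$ at the ends of blocks, and then for all $k$ by the uniform bound in Lemma~\ref{lem:pairs}. Taking $\Gamma=K$ gives $\|P_k\|_K^{1/k}\to R_m(K)$. Taking for $\Gamma$ small circles about the eigenvalues, as in Appendix~\ref{app:schedule}, gives the bound on the ACF. \qed

\section{Proof of Theorem~\ref{thm:cheb}}\label{app:cheb}
Let $g_K\ge0$ be the Green function of the complement of $K=[b_1,b_N]$ with pole at infinity, so that $r_C=e^{-g_K(1)}$. The function $u-g_K$ is subharmonic off $K$, bounded near infinity, and has nonpositive upper limits on $K$. It tends to $-\infty$ at the origin, so it is not identically zero. The maximum principle gives $u(1)<g_K(1)$, that is, $r_C<R_m$.

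Now let $-b_N\le b_1\le0$. We claim that
$$
-\log R_m=\int_{b_N}^1\frac{\sqrt{W_p(x)}}x\,dx\quad\text{for some }p\le0 .
$$
The regime $T_{bot}$ does not occur, since $\tau<1$. In $T_{top}$ we have $\sigma=\theta$ and $h^2=W_{b_1}$, so \eqref{eq:deriv} gives the claim with $p=b_1$. In $T_{mid}$, for $0<x<|b_1|$,
$$
(x-b_1)(b_N-x)-(-x-b_1)(b_N+x)=2x(b_1+b_N)\ge0,
$$
and therefore $W_0(x)\ge W_0(-x)$. Hence $\Phi(0)\ge0$, and the zero of $\Phi$ satisfies $p\le0$.

For $p\le0$ and $x>b_N$ we have
$$
\frac{\sqrt{W_p(x)}}x\ge\frac{\sqrt{1-\theta^2}}{\sqrt{(x-b_1)(x-b_N)}} .
$$
Integration over $(b_N,1)$ gives the stated bound. For $b_1=p=0$, the ratio of the two sides tends to $1$ uniformly on $(b_N,1)$ as $b_N\to1$. So the exponent cannot be increased. \qed

\begin{thebibliography}{99}
\bibitem{Nes} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.
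\bibitem{DH} H.~De Sterck and Y.~He. On the asymptotic linear convergence speed of Anderson acceleration, Nesterov acceleration, and nonlinear GMRES. \emph{SIAM J. Sci. Comput.}, 43:S21--S46, 2021. arXiv:2007.01996.
\bibitem{HY} T.~Hong and I.~Yavneh. On adapting Nesterov's scheme to accelerate iterative methods for linear problems. arXiv:2102.09239, 2021.
\bibitem{AGQS} M.~Akian, S.~Gaubert, Z.~Qu, and O.~Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427, 2020.
\bibitem{PS} S.~Pokutta and B.~Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.
\bibitem{GSDTP} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor, and F.~Pedregosa. Super-acceleration with cyclical step-sizes. arXiv:2106.09687, 2021.
\bibitem{IH} F.~Iutzeler and J.~M.~Hendrickx. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. \emph{Optim. Methods Softw.}, 34:383--405, 2019. arXiv:1603.05398.
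\bibitem{DHK} H.~De Sterck, Y.~He, and O.~A.~Krzysik. Anderson acceleration as a Krylov method with application to asymptotic convergence analysis. arXiv:2109.14181, 2021.
\bibitem{Lor} G.~G.~Lorentz. Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}, pages 289--302. Academic Press, 1977.
\bibitem{ST} E.~B.~Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{KL} J.~H.~B.~Kemperman and G.~G.~Lorentz. Bounds for polynomials with applications. \emph{Indag. Math.}, 41:13--26, 1979.
\bibitem{SV} E.~B.~Saff and R.~S.~Varga. On incomplete polynomials. In \emph{Numerische Methoden der Approximationstheorie, Band 4}, pages 281--298. Birkh\"auser, 1978.
\bibitem{DKM} P.~Deift, T.~Kriecherbauer, and K.~T.-R.~McLaughlin. New results on the equilibrium measure for logarithmic potentials in the presence of an external field. \emph{J. Approx. Theory}, 95:388--475, 1998.
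\bibitem{FR} B.~Fischer and L.~Reichel. A stable Richardson iteration method for complex linear systems. \emph{Numer. Math.}, 54:225--242, 1988.
\bibitem{HaY} L.~A.~Hageman and D.~M.~Young. \emph{Applied Iterative Methods}. Academic Press, 1981.
\bibitem{KN} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Gre} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.
\bibitem{RS} T.~J.~Rivlin and H.~S.~Shapiro. A unified approach to certain problems of approximation and minimization. \emph{J. Soc. Indust. Appl. Math.}, 9:670--699, 1961.
\end{thebibliography}

\end{document}
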